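# The Least Fixed Threshold for Discounted Probabilistic Constraints under Unbounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Model Predictive Control (MPC) can keep a discounted sum of violation probabilities below a threshold despite unbounded disturbances, if the threshold is allowed to vary without bound. This paper asks how small a *fixed* threshold can be when the sum is conditioned on the current information at every time and the closed loop is quadratically stable. We treat controllable linear systems with $CB$ square and invertible, driven by i.i.d. disturbances with finite variance and full support. An unstable zero gives an explicit lower bound, below which every causal controller produces exponential growth of the second moment along a subsequence of times. The bound is exact if the unstable zero dynamics can be cancelled in one step. For single-input systems whose unstable zeros are simple, non-resonant and off the unit circle, we find the exact exponent of the extra threshold they require as the one-step violation probability tends to zero. It is determined by the product of their moduli.

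## I. INTRODUCTION

A chance constraint may be conditioned on the initial state, or it may be required to hold afresh after each measurement. Stochastic MPC laws with guarantees of the second kind normally assume bounded disturbances [3], [4]. For unbounded disturbances the usual guarantees are of the first kind, as in indirect feedback MPC [5], its risk-averse extension [6], and recent work on infinite horizon joint chance constraints [7]. The time inconsistency of such constraints is familiar from Markov decision processes [8].

Yan, Goulart and Cannon [1] obtain a conditional guarantee by discounting. Their MPC law is quadratically stabilising, and the discounted sum of violation probabilities seen from time $k$ is at most a threshold $\varepsilon_k$ computed online [1, proof of Theorem 6]. The designer chooses only $\varepsilon_0$. Later thresholds dominate a quadratic function of the state and so have no deterministic bound. This remains true of the improved algorithm in [2].

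This paper determines how far the guarantee can be strengthened by holding the threshold fixed. Let $\gamma$ be the discount factor and $p$ the least one-step violation probability, and consider controllable systems with $CB$ invertible and disturbances of full support. If stability is ignored, the least fixed threshold is $e_0=1+\gamma p/(1-\gamma)$. Stabilising an unstable zero, however, requires occasional deliberate violations. These must be postponed after each accidental violation, and the zero dynamics grow during the delay. We quantify this conflict in two results.

* The least fixed threshold is at least $e_0+\Delta$, where $\Delta$ is an explicit function of $p$, $\gamma$ and the largest unstable zero. Equality holds if the unstable zero dynamics can be cancelled in one step (Theorem 4). This covers the example of [1].
* For single-input systems with simple, non-resonant unstable zeros $z_i$, none on the unit circle, the excess over $e_0$ is $p^{\beta+o(1)}$ as $p\to0$, where $\beta=\log(1/\gamma)/(2\sum_i\log|z_i|)$ (Theorem 7). Resonance can double the exponent (Lemma 8).

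The lower bounds apply to nonlinear, time-varying and randomised controllers that know the disturbance distribution. We are not aware of earlier bounds on this quantity.

Several ideas have precedents. Unstable zeros are a classical source of performance limits [9]. Treating a promised continuation value as a state, and forgetting the past whenever a constraint on it binds, comes from the theory of contracts without commitment [10], [11]. The product of the unstable *poles* governs stabilisation over a single erasure channel [12], and eigenvalues whose ratio is a root of unity are exceptional in intermittent Kalman filtering [13]. In our problem no channel is given. The controller chooses when to act, and its choice is restricted only in conditional expectation.

Section II formulates the problem. Section III proves the lower bound, and Section IV gives a controller that matches it. Section V treats several unstable zeros. A numerical example and conclusions follow in Sections VI and VII.

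*Notation*: We write $\mathbb E[X;\mathcal A]$ for the expectation of $X$ times the indicator of the event $\mathcal A$. The vector of ones is $\mathbf 1$ and the pseudoinverse is denoted by $\dagger$. Norms are Euclidean unless stated otherwise.

## II. PROBLEM DESCRIPTION

The system is
$$x_{k+1}=Ax_k+Bu_k+\omega_k,\tag{1}$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and $x_0$ given. The disturbances are i.i.d. with zero mean and finite covariance $W$.

The information available on measuring $x_k$ is a $\sigma$-field $\mathcal F_k$, and $\mathbb E_k$ denotes expectation given $\mathcal F_k$. The controller may then randomise, so $u_k$ is measurable with respect to a $\sigma$-field $\mathcal G_k$ with $\mathcal F_k\subseteq\mathcal G_k\subseteq\mathcal F_{k+1}$. Causality means that $\omega_k$ is independent of $\mathcal G_k$.

Fix a matrix $C$, a level $t>0$ and $\gamma\in(0,1)$. Put $v_k=1$ if $\|Cx_k\|\ge t$ (a *violation*) and $v_k=0$ otherwise. The fixed threshold constraint is
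$$V_k:=\mathbb E_k\Big[\sum_{i=0}^\infty\gamma^iv_{k+i}\Big]\le e\quad\text{almost surely, for all }k\ge0.\tag{2}$$
The closed loop is *quadratically stable* if
$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\big[\|x_k\|^2+\|u_k\|^2\big]<\infty.\tag{3}$$
The stability condition of [1, Theorem 2] implies (3) under the assumptions on the cost made there.

Let $e^*$ be the infimum of all $e$ for which some controller satisfies (2) and (3). Any quadratically stabilising algorithm that certifies $V_k\le\varepsilon_k$ therefore has $\sup_k\operatorname{ess\,sup}\varepsilon_k\ge e^*$. In [1] this supremum is infinite for disturbances of full support, because $\varepsilon_k\ge\|Cx_k\|^2/t^2$.

The following assumptions hold throughout.

**Assumption 1.** $(A,B)$ is controllable, and $CB$ is square and invertible.

**Assumption 2.** Every non-empty open set in $\mathbb R^{n_x}$ contains $\omega_k$ with positive probability.

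### A. Zero dynamics

Use the predicted output $m_k=C(Ax_k+Bu_k)$ as the input. With $G=B(CB)^{-1}$ and $F=A-GCA$,
$$x_{k+1}=Fx_k+Gm_k+\omega_k,\qquad Cx_{k+1}=m_k+C\omega_k.\tag{4}$$
The pair $(F,G)$ is controllable, and the non-zero eigenvalues of $F$ are the non-zero invariant zeros of $(A,B,C)$. Let $s$ be the *square* of the spectral radius of $F$.

Let the rows of $\Lambda$ be a basis of the left invariant subspace of $F$ for the eigenvalues of modulus at least one. Then $\Lambda F=Z\Lambda$ for a square matrix $Z$, and $\eta_k=\Lambda x_k$ obeys
$$\eta_{k+1}=Z\eta_k+\Lambda Gm_k+\Lambda\omega_k.\tag{5}$$
The remaining modes of (4) are strictly stable. To prove (3) it therefore suffices to prove the corresponding bound for $\eta_k$ and $m_k$.

### B. Unavoidable and excess violations

Define
$$p=\inf_m\mathbb P(\|m+C\omega_k\|\ge t),\qquad q=1-p,\qquad e_0=1+\frac{\gamma p}{1-\gamma}.$$
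Assumption 2 gives $p<1$. It also gives $p>0$, since a ball of radius $t$ must miss one of two fixed open balls that are far apart.

The probability $\pi_k=\mathbb P(v_k=1\mid\mathcal G_{k-1})$ is at least $p$, and
$$V_k=v_k+\frac{\gamma p}{1-\gamma}+r_k,\qquad r_k:=\mathbb E_k\Big[\sum_{i=1}^\infty\gamma^i(\pi_{k+i}-p)\Big].$$
Thus (2) implies
$$0\le r_k\le\delta:=e-e_0\quad\text{whenever }v_k=1.\tag{6}$$
Since $\mathbb P(v_1=1)>0$, we have $e^*\ge e_0$. A suitable constant $m_k$ meets any threshold above $e_0$, and it is stabilising if $s<1$. Hence $e^*=e_0$ for minimum phase systems. From now on $s>1$.

Both lower bound proofs use the following terms. Given $L>0$, a disturbance is *small* if $\|\omega_k\|\le L$, and $\kappa=\mathbb P(\|\omega_k\|>L)$. We call $k$ an *impulse time* if $\|m_{k-1}\|\ge t+\|C\|L$. This event belongs to $\mathcal G_{k-1}$. At an impulse time, $v_k=1$ whenever $\omega_{k-1}$ is small, so $\pi_k\ge1-\kappa$.

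## III. A LOWER BOUND FOR ALL CONTROLLERS

For integers $d\ge0$ let
$$a_d=(q\gamma)^{d+1},\qquad b_d(x)=\sum_{j=1}^d pq^{j-1}x^j.$$
Extend both to real $d\ge0$ by linear interpolation, and to $d=\infty$ by taking limits. As $d$ increases, $b_d(s)$ increases strictly from $0$ to a limit greater than $1$. We may therefore define $d^*$ and $\Delta$ by
$$b_{d^*}(s)=1,\qquad \Delta(p,s)=\frac{a_{d^*}}{1-b_{d^*}(\gamma)}.\tag{7}$$
Both are continuous in $(p,s)$. Note that $b_d(\gamma)\le\gamma$ for all $d$.

These quantities describe a controller that waits for $d$ consecutive steps without a violation before it acts. The number $b_d(s)$ is the mean-square growth due to an interrupted wait. The next lemma supplies a multiplier that will exclude any gain from varying the waiting time.

**Lemma 1.** There is $\lambda>0$ such that, for all $d\in[0,\infty]$,
$$b_d(s)+\lambda\big[a_d-\Delta(p,s)\big(1-b_d(\gamma)\big)\big]\ge1.\tag{8}$$

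*Proof.* Let $\phi(d)$ be the term in square brackets. For integers $j\ge 0$ we have $\phi(j+1)-\phi(j)=-c(q\gamma)^j$, where $c=q\gamma(1-q\gamma)-\Delta p\gamma$. Since $\phi(d^*)=0>\phi(\infty)$, the constant $c$ is positive.

The left side of (8) is piecewise linear, with slope $q^j(ps^{j+1}-\lambda c\gamma^j)$ on $[j,j+1]$. Choose $\lambda$ so that this slope vanishes for $j=\lfloor d^*\rfloor$. Because $s>\gamma$, earlier slopes are negative and later slopes are positive. The minimum is therefore attained at $d^*$, where the value is $1$. ∎

**Theorem 2.** Let $s>1$. If a controller satisfies (2) with $e<e_0+\Delta(p,s)$, then
$$\limsup_{k\to\infty}\big(\mathbb E\|x_k\|^2\big)^{1/k}>1.$$
In particular $e^*\ge e_0+\Delta(p,s)$.

*Proof.* Choose $1<s_1<s_2<s$ with $\Delta_1:=\Delta(p,s_1)>\delta$, and apply Lemma 1 with $s_1$ in place of $s$. For all $d$,
$$b_d(s_1)+\lambda a_d+\lambda\delta b_d(\gamma)\ge1+\lambda\delta+\lambda(\Delta_1-\delta)(1-\gamma).$$
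We can therefore take $L$ so large that $\chi:=1-\kappa/\min(p,q)$ is positive and
$$\chi\big[b_d(s_1)+\lambda a_d+\lambda\delta b_d(\gamma)\big]\ge1+\lambda\delta\quad\text{for all }d.\tag{9}$$

*Labels.* At each time $k\ge1$ adjoin an independent uniform variable to $\mathcal F_k$ and to all later $\sigma$-fields. This changes neither $\pi_k$ nor $r_k$. Given $\mathcal G_{k-1}$, the event that $v_k=1$ and $\omega_{k-1}$ is small has probability at least $p-\kappa$. Use the uniform variable to select a subevent of conditional probability exactly $p-\kappa$, on which $k$ is called *marked*. Call $k$ *neutral* if it is unmarked and $\omega_{k-1}$ is small. This has conditional probability $q$.

*One renewal.* Let $S$ be a finite stopping time and work on the event $v_S=1$. Let $S+\sigma$ be the next time that is not neutral, and $S+\tau$ the next impulse time, with $\tau=\infty$ if there is none. Let $\mathcal A$ be the event that $\sigma<\tau$ and $S+\sigma$ is marked. Probabilities and expectations in this step are conditional on $\mathcal F_S$.

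Put $w_0=1$ and $w_j=q^{1-j}\,\mathbb P(\sigma\ge j,\ \tau>j)$ for $j\ge1$. The event in this definition belongs to $\mathcal G_{S+j-1}$. Hence $\mathbb P(\sigma>j,\tau>j)=q^jw_j$, and
$$\mathbb P(\mathcal A,\ \sigma=j)=(p-\kappa)q^{j-1}w_j,\qquad\mathbb P(\tau=j\le\sigma)=q^{j-1}(w_{j-1}-w_j).$$
In particular $w_j$ is non-increasing. It is therefore the probability of $\{d\ge j\}$ under some distribution of $d$ on $\{0,1,\dots,\infty\}$. Write $\bar a$ and $\bar b(x)$ for the means of $a_d$ and $b_d(x)$ under that distribution. Summing over $j$ gives, for $x>0$,
$$\mathbb E[x^\sigma;\mathcal A]=(1-\kappa/p)\,\bar b(x),\qquad\mathbb E[\gamma^\tau;\tau\le\sigma]=\bar a/q.$$

All terms in the sum defining $r_S$ are non-negative. On $\{\tau\le\sigma\}$ keep only the term at time $S+\tau$, for which $\pi_{S+\tau}-p\ge q-\kappa$. On the disjoint event $\mathcal A$ keep the terms after time $S+\sigma$. Then
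$$r_S\ge\chi\bar a+\mathbb E[\gamma^\sigma r_{S+\sigma};\mathcal A].$$
Let $g(r)=1+\lambda(\delta-r)$. On $\mathcal A$ we have $\delta-r_{S+\sigma}\ge0$ by (6). Using $s_1>\gamma$ and then (9),
$$\begin{aligned}\mathbb E[s_1^\sigma g(r_{S+\sigma});\mathcal A]&\ge\mathbb E[s_1^\sigma;\mathcal A]+\lambda\mathbb E[\gamma^\sigma(\delta-r_{S+\sigma});\mathcal A]\\&\ge\chi\big[\bar b(s_1)+\lambda\delta\bar b(\gamma)+\lambda\bar a\big]-\lambda r_S\ \ge\ g(r_S).\end{aligned}\tag{10}$$

*Growth.* Take a complex row vector $\ell\ne0$ with $\ell F=z\ell$ and $|z|^2=s$, and put $\zeta_k=\ell x_k$. If $k$ is not an impulse time and $\omega_{k-1}$ is small, then $|\zeta_k-z\zeta_{k-1}|$ is bounded by a constant. So there is $H>0$ such that, at every such step, $|\zeta_{k-1}|\ge H$ implies $|\zeta_k|^2\ge s_2|\zeta_{k-1}|^2$.

Let $S_0=1$ and $\mathcal E_0=\{v_1=1,\ |\zeta_1|\ge H\}$. By Assumption 2, $\mathbb P(\mathcal E_0)>0$. Apply the renewal step at $S_l$ to define $S_{l+1}=S_l+\sigma$ and $\mathcal E_{l+1}=\mathcal E_l\cap\mathcal A$. On $\mathcal E_l$ we have
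$$|\zeta_{S_l}|^2\ge H^2s_2^{S_l-1},\qquad 1\le g(r_{S_l})\le1+\lambda\delta.$$
Iterating (10) gives $\mathbb E[s_1^{S_l-1}g(r_{S_l});\mathcal E_l]\ge\mathbb P(\mathcal E_0)$. Hence
$$\mathbb E\big[(s_1/s_2)^{S_l-1}|\zeta_{S_l}|^2;\mathcal E_l\big]\ge\frac{H^2\,\mathbb P(\mathcal E_0)}{1+\lambda\delta}\quad\text{for every }l.$$
The times $S_l$ are strictly increasing. Summing over $l$ shows that every tail of the series $\sum_k(s_1/s_2)^k\,\mathbb E|\zeta_k|^2$ diverges, which proves the claim. ∎

## IV. A CONTROLLER WITH A FIXED THRESHOLD

In this section $\Lambda G$ has full row rank, so a single input can cancel $Z\eta_k$ in (5). By controllability, this holds whenever $Z$ is scalar.

Choose $m^\circ$ and $\bar p\in(0,1)$ with $\mathbb P(\|m^\circ+C\omega_k\|\ge t)\le\bar p$, and put $\bar q=1-\bar p$. In Algorithm 1 and Theorem 3, $a_d$ and $b_d$ are evaluated with $\bar p$ in place of $p$. Choose a real $d\ge0$ with $b_d(s)<1$ and an integer $N\ge0$. Define
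$$f(h)=0\ \text{ for }h<\lfloor d\rfloor,\qquad f(\lfloor d\rfloor)=1+\lfloor d\rfloor-d,\qquad f(\lfloor d\rfloor+1)=1.$$

**Algorithm 1.** Set the timer to $h_0=0$. For $k=0,1,\dots$:

1. Measure $x_k$. If $k>0$, set $h_k=-N$ if the controller fired at time $k-1$. Otherwise set $h_k=h_{k-1}+1$ if $v_k=0$, and $h_k=\min(h_{k-1}+1,0)$ if $v_k=1$.
2. With probability $f(h_k)$, *fire* by setting $m_k=-(\Lambda G)^\dagger Z\eta_k$. Otherwise set $m_k=m^\circ$.
3. Apply $u_k=(CB)^{-1}(m_k-CAx_k)$.

**Theorem 3.** If $\Lambda G$ has full row rank and the parameters are chosen as above, Algorithm 1 is quadratically stabilising and satisfies (2) with
$$e=1+\frac{\gamma\bar p}{1-\gamma}+\frac{a_d}{1-b_d(\gamma)}+\frac{\gamma^{N+1}}{1-\gamma}.\tag{11}$$

*Proof.* Consider a timer started at $h$ and driven by independent violations of probability exactly $\bar p$. Let $\tau$ be one plus the number of steps until it fires, and let $\psi_x(h)=\mathbb E[x^\tau]$. With $h^-=\min(h+1,0)$,
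$$\psi_x(h)=xf(h)+x\big(1-f(h)\big)\big[\bar p\,\psi_x(h^-)+\bar q\,\psi_x(h+1)\big],\tag{12}$$
where the second term is absent if $f(h)=1$.

An interrupted wait from $h=0$ has generating function $b_d(x)$. Summing over the number of interruptions shows that $\psi_x$ is finite when $b_d(x)<1$, and that
$$\bar q\,\psi_\gamma(0)=\frac{a_d}{1-b_d(\gamma)}.$$
Also $\psi_x(h)=x^{-h}\psi_x(0)$ for $h\le0$.

*Constraint.* Let $Y_k=v_k+\bar q\,\psi_\gamma(h_k)$. If the controller fires at time $k$, then $Y_{k+1}\le\bar p+\bar q+\gamma^N$. If it does not, then $Y_{k+1}\ge1$ after a violation and $Y_{k+1}<1$ otherwise. Raising the violation probability to $\bar p$ can thus only increase the conditional mean of $Y_{k+1}$. By (12),
$$\gamma\,\mathbb E_k[Y_{k+1}]\le\gamma\bar p+\bar q\,\psi_\gamma(h_k)+\gamma^{N+1}.$$
It follows that $\varepsilon_k:=Y_k+(\gamma\bar p+\gamma^{N+1})/(1-\gamma)$ satisfies
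$$\gamma\,\mathbb E_k[\varepsilon_{k+1}]\le\varepsilon_k-v_k.$$
This is the recursion of [1, Theorem 5] with the violation indicator in place of its quadratic bound. Iterating it gives $V_k\le\varepsilon_k$.

If $v_k=1$ then $h_k\le0$, so $Y_k\le1+\bar q\,\psi_\gamma(0)$. If $v_k=0$ then $Y_k\le1$. In both cases $\varepsilon_k$ is at most the right side of (11).

*Stability.* Choose $s<s_1<s_2$ with $b_d(s_2)<1$, and a norm $|\cdot|$ in which $Z$ has squared operator norm less than $s_1$. After firing, $\eta_{k+1}=\Lambda\omega_k$. Otherwise, for some constant $c$,
$$|\eta_{k+1}|^2\le s_1|\eta_k|^2+c(1+\|\omega_k\|^2).$$

We have $\psi_{s_2}(h+1)\le\psi_{s_2}(h^-)$. For $h<0$ this is an equality. For $h\geq 0$, a timer started at $0$ visits each of $1,\dots,\lfloor d\rfloor$ before it fires, and $\psi_{s_2}(\lfloor d\rfloor+1)=s_2$ is the least possible value. We may therefore again raise the violation probability to $\bar p$.

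The timer has finitely many states, so (12) shows that $U_k=\psi_{s_2}(h_k)|\eta_k|^2$ satisfies
$$\mathbb E_k[U_{k+1}]\le(s_1/s_2)U_k+c'\tag{13}$$
for some constant $c'$. Since $\psi_{s_2}\ge1$, the second moments of $\eta_k$ and $m_k$ are bounded. ∎

We can now identify the least fixed threshold.

**Theorem 4.** Under Assumptions 1 and 2, if $s>1$ and $\Lambda G$ has full row rank, then
$$e^*=1+\frac{\gamma p}{1-\gamma}+\Delta(p,s).$$

*Proof.* Theorem 2 gives the lower bound. For any $\bar p\in(p,1)$ a suitable $m^\circ$ exists. In (11) let $N\to\infty$, let $d$ increase to the root of $b_d(s)=1$, and then let $\bar p\downarrow p$. ∎

Algorithm 1 can also be designed from the two moments used in [1]. By Chebyshev's inequality one may take $m^\circ=0$ and $\bar p=\operatorname{tr}(CWC^T)/t^2$, provided this is less than one.

For fixed $s$ and $p\to0$, summing the geometric series in (7) gives $d^*=\log(1/p)/\log s+O(1)$. Thus $q^{d^*}\to1$ and
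$$\Delta(p,s)=\Theta\big(p^{\log(1/\gamma)/\log s}\big).\tag{14}$$
This dominates the term $\gamma p/(1-\gamma)$ precisely when some zero has modulus greater than $\gamma^{-1/2}$.

## V. SEVERAL UNSTABLE ZEROS

A single input needs several actions to cancel several modes, and a violation may interrupt the sequence. This section shows that all the unstable zeros then contribute to the threshold.

**Assumption 3.** The input is scalar. The eigenvalues $z_1,\dots,z_n$ of $Z$ are simple, with $|z_1|\ge\dots\ge|z_n|>1$. They are *non-resonant*: any two of equal modulus are complex conjugates, and each non-real $z_i$ satisfies $\sin(T\arg z_i)\ne0$ for all integers $T\ge1$ and
$$\lim_{T\to\infty}T^{-1}\log|\sin(T\arg z_i)|=0.$$

By the Borel–Cantelli lemma, the condition on $\arg z_i$ holds for almost every angle. Define
$$M=\prod_{i=1}^n|z_i|,\qquad\beta=\frac{\log(1/\gamma)}{2\log M}.$$

By controllability we can choose complex coordinates in (5) with $Z=\operatorname{diag}(z_i)$ and $\Lambda G=\mathbf 1$. Conjugate zeros then have conjugate coordinates. We use the maximum norm on $\mathbb C^n$. Asymptotic statements as $p\to0$ are for fixed $A,B,C,\gamma$, and they are uniform over $t$, $x_0$ and the disturbance distribution.

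**Lemma 5.** Under Assumption 3, $e^*-e_0=O(p^\beta)$.

*Proof.* Let $\alpha_i=z_i^D$ for an integer $D$. We first show that among any $n+1$ consecutive large integers there is an *admissible* $D$, for which all $|1-\alpha_l/\alpha_i|$ with $l\ne i$ exceed a fixed positive constant. For zeros of different moduli this holds for every large $D$. For a conjugate pair the quantity equals $2|\sin(D\arg z_i)|$. It is less than $\min_{1\le T\le n}|\sin(T\arg z_i)|$ for at most one of the $n+1$ integers, because $|\sin(x-y)|\le|\sin x|+|\sin y|$.

Given $\eta$, define $\mu_1,\dots,\mu_n$ by
$$\eta+\sum_{j=1}^n\mu_jZ^{-jD}\mathbf 1=0.\tag{15}$$
The solution is unique, and it is real by conjugate symmetry. Lagrange interpolation gives
$$\sum_{j=1}^n\mu_jx^j=-\sum_{i=1}^n\eta_i\,\alpha_ix\prod_{l\ne i}\frac{1-\alpha_lx}{1-\alpha_l/\alpha_i},$$
where $\eta_i$ here denotes the $i$th coordinate. For admissible $D$ it follows that
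$$|\mu_j|\le c\,|\alpha_1\cdots\alpha_j|\,\|\eta\|\le c\,M^D|z_n|^{-(n-j)D}\|\eta\|,\tag{16}$$
with $c$ depending only on the zeros.

Choose $m^\circ$ with violation probability $p'\le2p$. The controller works in cycles, the first starting at time $0$. At the start $S$ of a cycle it solves (15) for $\eta=\eta_S$. It sets $m_{k-1}=m^\circ+\mu_j$ for the *pulse times* $k=S+jD$, and $m_{k-1}=m^\circ$ otherwise. The next cycle starts at the first violation after $S$ that is not at a pulse time, or at $S+nD$ if there is none before then.

Pulses are at least $D$ steps apart, and each pulse comes at least $D$ steps after every earlier violation. Therefore
$$V_k\le1+\frac{\gamma p'}{1-\gamma}+\frac{\gamma^D}{1-\gamma^D}.\tag{17}$$
When $v_k=0$ this holds because the pulses contribute at most $\gamma/(1-\gamma^D)$.

The length $T$ of a cycle is independent of $\mathcal F_S$, and $\mathbb P(T=j)\le2p$ for $j<nD$. Up to a term with bounded second moment, $\eta_{S+T}$ equals $\Psi_T\eta_S$, where by (15)
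$$\Psi_j\eta=-\sum_{i:\,iD>j}\mu_iZ^{j-iD}\mathbf 1.$$
Here $\Psi_{nD}=0$, and (16) gives $\|\Psi_j\|\le cnM^D|z_n|^{j-nD}$. Hence $\mathbb E\|\Psi_T\|^2\le c'pM^{2D}$, with $c'$ depending only on the zeros.

Take the largest admissible $D$ with $c'pM^{2D}\le1/4$. Then $\mathbb E\|\eta_{S+T}\|^2\le\frac12\mathbb E\|\eta_S\|^2+\text{const}$. The expected sum of $\|\eta_k\|^2+m_k^2$ over a cycle is thus bounded uniformly over cycles. Each cycle lasts at least one step, so (3) follows. Finally $\gamma^D=(M^{2D})^{-\beta}=O(p^\beta)$, and $p'$ in (17) can be taken arbitrarily close to $p$. ∎

For the converse we show that no choice of well separated times avoids the amplification $M^D$. The argument uses the classical Newton polygon idea [14]. Fix $\rho\in(1,|z_n|)$ and an integer $K$ with $\rho^K\ge M^4$, and set
$$\theta=\theta_D=\frac1{K+5}\min\Big(\{1\}\cup\big\{|\sin(T\arg z_i)|:z_i\notin\mathbb R,\ 1\le T\le KD\big\}\Big).$$
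Then $\theta\le1/6$ and $\theta=\exp(-o(D))$. If all $z_i$ are real, $\theta$ is constant.

**Lemma 6.** Under Assumption 3 the following holds for all sufficiently large $D$. Let $0=T_0<\dots<T_J\le KD$ be integers with gaps at least $D$. Let $\mu_0\ne0,\mu_1,\dots,\mu_J$ be complex numbers with
$$\Big|\sum_j\mu_jz_i^{-T_j}\Big|\le4\theta\max_j\big|\mu_jz_i^{-T_j}\big|,\qquad i=1,\dots,n.\tag{18}$$
Then $\max_j|\mu_j|\ge\theta^nM^D|\mu_0|$.

*Proof.* Put $\mu^*(\varrho)=\max_j|\mu_j|\varrho^{-T_j}$. Call $T_j$ *dominant at* $\varrho$ if $|\mu_j|\varrho^{-T_j}\ge\theta\mu^*(\varrho)$. At most $K$ exponents are not dominant. So at a zero of modulus $\varrho$, the sum of the dominant terms has modulus at most $(K+4)\theta\mu^*(\varrho)$.

As $(K+4)\theta<1$, there are at least two dominant exponents. For a conjugate pair $z,\bar z$ there are at least three. Indeed, with exactly two we would have
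$$|c_1+c_2\exp(\pm\mathrm iT\arg z)|\le(K+4)\theta|c_2|$$
for both signs, where $|c_2|=\mu^*(\varrho)$ and $1\le|T|\le KD$. Subtracting gives $|\sin(T\arg z)|\le(K+4)\theta$, contrary to the definition of $\theta$.

Let $\varrho_1>\dots>\varrho_r$ be the distinct moduli, with $n_i$ zeros of modulus $\varrho_i$, and put $\varrho_{r+1}=1$. The dominant exponents at $\varrho_i$ span an interval of length at least $n_iD$.

Suppose $T$ is dominant at $\varrho_i$ and $T'$ is dominant at $\varrho_{i+1}$, with $i<r$. Comparing the two terms at each modulus and multiplying gives $(\varrho_i/\varrho_{i+1})^{T-T'}\le\theta^{-2}$. For large $D$ this excludes $T-T'\ge D$, so $T\le T'$. The largest dominant exponent at $\varrho_i$ is therefore at least $(n_1+\dots+n_i)D$, and
$$\mu^*(\varrho_{i+1})\ge\theta\,\mu^*(\varrho_i)\,(\varrho_i/\varrho_{i+1})^{(n_1+\dots+n_i)D},\qquad i=1,\dots,r.$$
Multiply these inequalities and use $\mu^*(\varrho_1)\ge|\mu_0|$. ∎

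**Theorem 7.** Under Assumptions 1–3,
$$e^*-e_0=p^{\beta+o(1)}\quad\text{as }p\to0.$$
If all $z_i$ are real, then $e^*-e_0=\Theta(p^\beta)$.

*Proof.* Lemma 5 gives the upper bound. For the lower bound we prove the following claim. There are $c_1\in(0,1/16]$ and $D_0$, depending only on the zeros, such that (2) and (3) are incompatible whenever
$$p\le\tfrac14,\qquad D\ge D_0,\qquad c_1p\,\theta^{2n}M^{2D}\ge2,\qquad\delta\le\gamma^D/8.\tag{19}$$
The least $D$ meeting the two middle conditions is $(1+o(1))\log(1/p)/(2\log M)$. If $\theta$ is constant, it is $\log(1/p)/(2\log M)+O(1)$. The claim gives $e^*-e_0\ge\gamma^D/8$, and hence the theorem.

Put $\nu=2^{1/(KD)}$. Take $D_0$ so that, for $D\ge D_0$, Lemma 6 applies and
$$(\theta^2/4)^{1/D}\Big(1-\frac1{4D}\Big)\rho\ge1,\qquad\nu\le\sqrt\rho.\tag{20}$$
Assume (2) and (19). Choose $L$ with $\kappa\le\min\{p/2,1/(4D)\}$.

An impulse time has $\pi_k-p\ge1/2$. So (6) gives, on the event $v_k=1$,
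$$\mathbb P(\text{one of }k+1,\dots,k+D\text{ is an impulse time}\mid\mathcal F_k)\le2\delta\gamma^{-D}\le\tfrac14.\tag{21}$$

We work with the $\mathcal G_{k-1}$-measurable prediction $\xi_k=\eta_k-\Lambda\omega_{k-1}$, which obeys
$$\xi_{k+1}=Z\xi_k+\mathbf 1m_k+Z\Lambda\omega_{k-1}.\tag{22}$$
Call $k$ *aligned* if $\|Z\xi_k-\alpha\mathbf 1\|\le\theta\|Z\xi_k\|$ for some $\alpha\in\mathbb C$. Only at such a time can the next input almost cancel the state. We follow those trajectories on which a violation prevents it from doing so.

*Moves.* Define checkpoints $k_0=2,k_1,k_2,\dots$ as follows.

* If checkpoint $k$ is aligned or an impulse time, move to $k+D$. The move succeeds if $v_k=1$, the disturbances $\omega_{k-1},\dots,\omega_{k+D-2}$ are small, and none of $k+1,\dots,k+D$ is an impulse time. Its weight is $1/4$ if $k$ is an impulse time. Otherwise its weight is $p/4$, and $k$ is called *blocking*.
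* From any other checkpoint $k$, move to $k+1$. The move succeeds if $\omega_{k-1}$ is small, and its weight is $1-\kappa$.

For a move from $k$ to $k'$, the weight is $\mathcal G_{k-1}$-measurable and success is $\mathcal G_{k'-1}$-measurable. The probability of success given $\mathcal G_{k-1}$ is at least the weight. To check this for the first kind of move, note that $v_k=1$ and $\omega_{k-1}$ is small with probability at least $p/2$, or at least $1/2$ at an impulse time. By (21) and $D\kappa\le1/4$, the other requirements then hold with probability at least $1/2$.

Let $H$ be large, depending on all the quantities fixed so far. Let $\mathcal E_l$ be the event that $\|\xi_2\|\ge H/\theta$ and the first $l$ moves succeed. We have $\mathbb P(\mathcal E_0)>0$. Indeed, with positive probability $v_1=1$ and $\eta_1$ is as large as we wish, and (21) then gives a positive probability that $2$ is not an impulse time. If $w_l$ is the product of the first $l$ weights, induction gives
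$$\mathbb E[1/w_l;\mathcal E_l]\ge\mathbb P(\mathcal E_0).\tag{23}$$

*Growth along successful moves.* At a step that does not end at an impulse time, the last two terms of (22) are bounded. So $\|\xi_{k+1}\|\ge\rho\|\xi_k\|$ if $\|\xi_k\|\ge H$. An impulse time $k+1$ is reached only from a checkpoint $k$ that is not aligned, and then $\|\xi_{k+1}\|\ge\theta\rho\|\xi_k\|$ if $\|\xi_k\|\ge H$. The move from an impulse time consists of $D$ steps without impulses, and $\theta\rho^D\ge1$ by (20). Hence the norm never falls below $H$.

For checkpoints $k\le k'$, let $\Gamma(k,k')$ be $\|\xi_{k'}\|^2/\|\xi_k\|^2$ times the weights of the moves between them. Put $T=k'-k$. There are at most $T/D+1$ impulse times in $[k,k']$. If $[k,k')$ contains $j$ blocking checkpoints, (20) gives
$$\Gamma(k,k')\ge(p/4)^j(\theta^2/4)^{T/D+1}(1-\kappa)^T\rho^{2T}\ge(p/4)^j(\theta^2/4)\rho^T.\tag{24}$$

We next show that consecutive blocking checkpoints $k<k'$ satisfy
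$$\Gamma(k,k')\ge\nu^T.\tag{25}$$
If $T>KD$, then $\rho^{T/2}\ge M^{2D}$, so (19) and (24) give $\Gamma(k,k')\ge\rho^{T/2}\ge\nu^T$.

Suppose that $T\le KD$. List the impulse times between $k$ and $k'$ as $k+1+T_j$ for $j=1,\dots,J-1$, and put $\mu_j=m_{k+T_j}$. With $T_0=0$ and $T_J=T$, all gaps are at least $D$. By (22), the vector
$$Z\xi_k+\sum_{j=1}^{J-1}\mu_jZ^{-T_j}\mathbf 1-Z^{-T}(Z\xi_{k'})$$
is bounded independently of $H$.

Let $\alpha$ and $\alpha'$ witness the alignment of $k$ and $k'$, and put $\mu_0=\alpha$, $\mu_J=-\alpha'$. The two alignment errors are at most $1.2\,\theta|\mu_0|$ and $1.2\,\theta|\mu_J|$. Also $|\mu_0|\ge\|\xi_k\|/2\ge H/2$, so the bounded vector has norm at most $\theta|\mu_0|$ for large $H$. Thus (18) holds.

Every impulse in $(k,k']$ is followed within this interval by $D$ steps without impulses. Hence $\|\xi_i\|\le\|\xi_{k'}\|$ for $k\le i\le k'$. By (22) and the definition of alignment, $|\mu_j|\le3|z_1|\,\|\xi_{k'}\|$ for all $j$. Lemma 6 now yields
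$$\|\xi_{k'}\|\ge\frac{\theta^nM^D}{6|z_1|}\|\xi_k\|.$$
The product of the weights is at least $(p/4)4^{-K}(1-\kappa)^{KD}\ge(p/4)(3/16)^K$. With $c_1=(3/16)^K/(144|z_1|^2)$ we obtain
$$\Gamma(k,k')\ge c_1p\,\theta^{2n}M^{2D}\ge2\ge\nu^T.$$
This proves (25).

*Conclusion.* Split $[k_0,k_l]$ at its blocking checkpoints. Apply (24) to the first and last pieces and (25) to the others. On $\mathcal E_l$ this gives $w_l\|\xi_{k_l}\|^2\ge c\,\nu^{k_l}$, with $c>0$ independent of $l$. By (23),
$$\mathbb E\big[\nu^{-k_l}\|\xi_{k_l}\|^2;\mathcal E_l\big]\ge c\,\mathbb P(\mathcal E_0)\quad\text{for every }l.$$
Summing over $l$ shows that $\sum_k\nu^{-k}\mathbb E\|\xi_k\|^2=\infty$. But (3) implies $\mathbb E\|\xi_k\|^2=O(k)$, and $\nu>1$. This proves the claim. ∎

For $n\ge2$, the excess in Theorem 7 is of larger order than the bound (14) obtained from the largest zero alone. The last result shows that the non-resonance condition cannot simply be dropped.

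**Lemma 8.** Suppose the input is scalar and $Z$ has exactly two eigenvalues, both simple, equal to $z>1$ and $-z$. Then $e^*-e_0=\Theta(p^{2\beta})$, where $\beta$ is computed from $M=z^2$.

*Proof.* The lower bound follows from Theorem 2 and (14). For the upper bound, write $\eta_k=(\eta_k^{(1)},\eta_k^{(2)})$ and put $\zeta_k^\pm=\eta_k^{(1)}\pm(-1)^k\eta_k^{(2)}$. Apart from disturbance terms,
$$\zeta_k^\pm=z\zeta_{k-1}^\pm+\big(1\pm(-1)^k\big)m_{k-1}.$$
A pulse at an even time can cancel $\zeta^+$ without affecting $\zeta^-$, and a pulse at an odd time can do the reverse.

Cancel the two alternately, using $m^\circ$ from Lemma 5 in between. Place each pulse at the first time of the required parity that is at least $D$ steps after time $0$ and after all earlier pulses and violations. Then (17) holds.

A wait can be interrupted only in its first $D$ steps. Suppose $2p\sum_{j=1}^Dz^{2j}<1$, and choose $s_2>z^2$ with $2p\sum_{j=1}^Ds_2^j<1$. If $\tau_k^\pm$ is the time to the next pulse of each parity, then $\mathbb E_k[s_2^{\tau_k^\pm}]$ is uniformly bounded. Unless such a pulse occurs at $k+1$, we have $\tau_{k+1}^\pm=\tau_k^\pm-1$. Hence $U_k=\mathbb E_k[s_2^{\tau_k^\pm}]\,|\zeta_k^\pm|^2$ satisfies (13) for any $s_1\in(z^2,s_2)$, and (3) follows. The largest permitted $D$ has $\gamma^D=O(p^{2\beta})$. ∎

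## VI. NUMERICAL EXAMPLE

We evaluate the results for the example of [1], in which
$$A=\begin{bmatrix}1&2\\1.5&0.5\end{bmatrix},\qquad B=\begin{bmatrix}1.2\\1.5\end{bmatrix},\qquad C=\begin{bmatrix}0.6&0.52\end{bmatrix},$$
and $W=0.2I$, $t=1$, $\gamma=0.9$. Here $CB=1.5$, and the eigenvalues of $F$ are $0$ and $-1.064$. There is exactly one unstable zero, so Theorem 4 applies with $s=1.064^2$. The figures below are evaluations of the formulae above.

*Gaussian disturbances*: The variance of $C\omega_k$ is $0.12608$, so $p\approx0.00486$ and $e_0\approx1.044$. Equation (7) gives $d^*\approx26.7$ and $\Delta\approx0.049$. Hence
$$e^*\approx1.093.$$
Fixed thresholds strictly between $e_0$ and $e^*$ can be met, but only by controllers that are not quadratically stabilising.

No stabilising linear state feedback achieves a fixed threshold below $1+\gamma=1.9$. Its closed loop matrix $\Phi$ has $C\Phi\ne0$, since otherwise $\Phi=F$. A large disturbance therefore causes two consecutive violations with conditional probability arbitrarily close to one.

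*Two known moments*: Take $m^\circ=0$, $\bar p=0.12608$, $d=7$ and $N=25$. Then $b_7(s)\approx0.968<1$, and (11) gives $e\approx3.04$. Thus the value $3.5$, which [1] guarantees at the initial time, can be guaranteed conditionally at every time by a deterministic controller that knows only the two moments. As $N\to\infty$ and $d$ increases to its limit, the bound (11) tends to approximately $2.38$.

## VII. CONCLUSIONS

For controllable systems with $CB$ invertible and disturbances of full support, unstable zeros impose an explicit lower bound on any fixed threshold that is compatible with quadratic stability. A controller with a finite timer approaches this bound when the unstable zero dynamics can be cancelled in one step. For single-input systems satisfying Assumption 3, the product of the moduli of the unstable zeros determines the exponent of the excess threshold.

The controllers constructed here do not minimise a quadratic cost, and we do not claim the cost bound of [1] for them. The optimal cost at a given fixed threshold, and the value of $e^*$ when $CB$ is not invertible, are not determined by these results.
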